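Claude

*Autonomous unpublished manuscript*

UDC 519.8

# FINDING ε-SADDLE POINTS ON POLYHEDRA BY FEW EQUALITY-CONSTRAINED PROBLEMS

**Abstract.** Let $f(x,y)$ be continuously differentiable, strongly convex in $x$ and strongly concave in $y$ on the whole space of dimension $s$. Suppose that its saddle point on any product of affine subspaces can be found exactly, together with the gradient there. We count how many such problems are needed on a product of bounded polyhedra of diameter at most $D$. An $\varepsilon$-saddle point in the sense of Dem'yanov takes $O(s^3(s\ln 2s+\ln(D/\varepsilon)))$ problems, whatever the function and the number of facets. The saddle point itself takes $O(s^3(s+\ln(D/\eta)))$ problems if its nonzero slacks are at least $\eta$, where $\eta\le D$. For deterministic methods the logarithmic dependence on $\varepsilon$ cannot be improved, even for polygons.

---

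Dem'yanov $(^{1})$ introduced $\varepsilon$-saddle points on polyhedra and obtained them as limit points of successive approximations. His definition relaxes only the notion of an active constraint: the gradient must still lie in the corresponding cone exactly. We ask whether this relaxation makes the combinatorial part of the problem, the choice of the active constraints, easy. Suppose that we can solve problems with equality constraints. Do polynomially many of them give an $\varepsilon$-saddle point, however badly the function is conditioned? It is shown below that they do.

The earlier bounds known to us are of three kinds. Iterative methods identify the active constraints after a number of steps that depends on the function $(^{2,3})$. Cutting-plane methods $(^{4})$ reduce this dependence to the logarithm of a condition number, but do not remove it. Combinatorial methods have bounds independent of the function. These are subexponential in the dimension for minimization $(^{5,6})$ and exponential when no objective function is available $(^{7})$.

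The third kind concerns linear and quadratic data and begins with Tardos $(^{8,9})$. Closest to our Theorem 1 is $(^{10})$, where a linear program is solved exactly for a slightly changed right-hand side, at a cost depending on a condition number of the matrix; see also $(^{11})$. Closest to our Theorem 2 is the work of Chubanov $(^{12})$ on linear programs with restrictions on the optimal solutions. Linear programming now has strongly polynomial algorithms (see $(^{13})$ and the references there). All these methods use the form of the objective function. Ours apply to an arbitrary strongly convex-concave function.

Let
$$\Omega_1=\{x\in E_n\mid (A_i,x)+a_i\le 0,\ i\in\overline{1,N_1}\},\qquad \Omega_2=\{y\in E_m\mid (B_j,y)+b_j\le 0,\ j\in\overline{1,N_2}\}$$
be nonempty and bounded, with $\|A_i\|=\|B_j\|=1$. Put $z=[x,y]$, $s=n+m$, $N=N_1+N_2$ and $\Omega=\Omega_1\times\Omega_2$. Let $D>0$ be an upper bound for the diameter of $\Omega$. We denote the slacks $-(A_i,x)-a_i$ and $-(B_j,y)-b_j$ by $\sigma_1(z),\dots,\sigma_N(z)$, and their gradients, which are unit vectors, by $\nu_1,\dots,\nu_N$. Let
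$$\Omega(t)=\{z\mid \sigma_i(z)\ge t,\ i\in\overline{1,N}\}.$$

A function $f$ is called *admissible* if it is continuously differentiable on $E_n\times E_m$, strongly convex in $x$ and strongly concave in $y$, with some positive moduli. The moduli need not be known. The field $F=[\partial f/\partial x,\,-\partial f/\partial y]$ is then strongly monotone. In particular,
$$(F(z)-F(z'),\,z-z')\ge 0. \tag{1}$$
On every product $Z$ of nonempty closed convex sets, $f$ has a unique saddle point $z^*\in Z$, characterized by
$$(F(z^*),\,z-z^*)\ge 0\quad\text{for all } z\in Z. \tag{2}$$

In this notation, a point $z\in\Omega$ is an *$\varepsilon$-saddle point* in the sense of $(^{1})$ if
$$F(z)=\sum_{i:\ \sigma_i(z)\le\varepsilon}\lambda_i\nu_i,\qquad \lambda_i\ge 0. \tag{3}$$
For $\varepsilon=0$ this condition characterizes the saddle point on $\Omega$. For $\varepsilon>0$ it says that $z$ becomes the saddle point when some constraints are moved inward by at most $\varepsilon$.

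By a *flat* we mean the product of a nonempty affine subspace of $E_n$ and a nonempty affine subspace of $E_m$. The *elementary problem* on a flat $H$ is to find the saddle point $u$ of $f$ on $H$, that is, the point of $H$ at which $F(u)$ is orthogonal to $H$, together with $f(u)$ and $F(u)$. If $H$ is a point, this is just an evaluation. We count elementary problems and assume that they are solved exactly. Computations that do not call on $f$ are not counted. All constants in $O(\cdot)$ are absolute.

Let $H$ be a flat of dimension $k\ge1$. For $u\in H$, let $G(u)$ be the orthogonal projection of $F(u)$ onto the direction of $H$. An evaluation of $G$ at $p$ gives a cutting hyperplane through $p$. Our first step is to obtain a hyperplane that passes at a prescribed distance from $p$, independently of $f$.

**Lemma 1.** *Let $f$ be admissible, $p\in H$ and $r>0$. At most $k+1$ elementary problems suffice to find $u\in H$ such that*
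$$\|u-p\|\le \sqrt{k}\,5^k r,\qquad (G(u),\,p-u)\ge r\,\|G(u)\|. \tag{4}$$

**Proof.** Choose orthonormal coordinates in $H$ with origin $p$, each axis being parallel to $E_n$ or to $E_m$. Fixing some of these coordinates gives a flat. Put $r_j=5^{j-1}r$ and $R=5^kr$.

Let $u^0$ be the saddle point on $H$. Suppose that $u^{j-1}$ has been found, with its first $j-1$ coordinates fixed at $r_1,\dots,r_{j-1}$, and that $\|u^{j-1}\|_\infty>R$. A coordinate of largest modulus is then not among the fixed ones. By renumbering and reflecting the free axes, we may assume that it is the $j$-th and is positive. Let $u^j$ be the saddle point on the flat $u_1=r_1,\dots,u_j=r_j$.

We stop at the first $l$ with $\|u^l\|_\infty\le R$. Clearly $l\le k$, and $u=u^l$ satisfies the first inequality in (4).

Put $c=-G(u)$, so that $c_j=0$ for $j>l$. Let $1\le j\le l$ and $w=u^{j-1}-u$. The point $u$ belongs to the flat on which $u^{j-1}$ was found, so $(G(u^{j-1}),w)=0$. Hence $(c,w)\ge0$ by (1). With $\beta=\|u^{j-1}\|_\infty>5r_k$ we have
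$$w_i=0\quad(i<j),\qquad w_j\ge\tfrac45\beta,\qquad |w_i|\le\tfrac65\beta\quad(j<i\le l).$$
It follows that $c_j\ge-2\sum_{i>j}|c_i|$, and therefore $c_j\ge|c_j|-4\sum_{i>j}|c_i|$. Consequently
$$(G(u),\,p-u)=\sum_{j\le l}r_jc_j\ \ge\ \sum_{j\le l}|c_j|\Big(r_j-4\sum_{i<j}r_i\Big)=r\sum_{j\le l}|c_j|\ \ge\ r\|G(u)\|.\qquad\square$$

We use these hyperplanes in the method of centres of gravity $(^{14})$. By Grünbaum's theorem $(^{15})$, a half-space whose boundary passes through the centre of gravity of a convex body contains at most the fraction $1-1/e$ of its volume. In the next proof, the averaging of the trial points follows $(^{4})$, and the choice of the largest multiplier follows the idea of $(^{8})$.

Put $K=3(s+1)$. For a flat $H$ meeting $\Omega$, let $I$ be the set of indices $i$ for which $\sigma_i$ is not identically zero on $H$, and let
$$P(t)=\{z\in H\mid \sigma_i(z)\ge t,\ i\in I\}.$$
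Thus $P(0)=H\cap\Omega$.

**Lemma 2.** *Let $f$ be admissible, let the flat $H$ meet $\Omega$, and let $0<\tau\le D$. After $O(s^2(s+\ln(D/\tau)))$ elementary problems one obtains one of the following:*

*(a) the saddle point of $f$ on $H$, and this point belongs to $\Omega$;*

*(b) an index $i\in I$ such that, if the set $Z=\{z\in P(0)\mid\sigma_i(z)\ge K\tau\}$ is nonempty, there is a point $w\in P(\tau)$ with*
$$(F(z),\,z-w)>0\quad\text{for all } z\in Z. \tag{5}$$

*If $H$ is a point, the outcome is (a).*

**Proof.** Find the saddle point $u_H$ on $H$. If $u_H\in\Omega$, we have (a). Otherwise $k=\dim H\ge1$, and $G$ does not vanish on $P(0)$.

Put $r=\tau/(\sqrt k\,5^k)$ and $C_0=P(2\tau)$. As long as the $k$-dimensional volume of $C_j$ is at least that of a ball of radius $r$, apply Lemma 1 at the centre of gravity $p_j$ of $C_j$. It gives a point $u_j$ with $\|u_j-p_j\|\le\tau$. Hence $u_j\in P(\tau)$ and $g_j=G(u_j)\neq0$. Set
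$$C_{j+1}=\{z\in C_j\mid (g_j,\,z-p_j)\le0\}.$$
The set $C_0$ lies in a ball of radius $D$. So the process ends after $J=O(k\ln(D/r))$ steps, possibly with $J=0$. This gives the stated number of elementary problems.

We claim that the system
$$(g_j,\,z-u_j)\le0\quad(0\le j<J),\qquad \sigma_i(z)\ge3\tau\quad(i\in I) \tag{6}$$
has no solution in $H$. Suppose that $z$ is a solution, and let $z'\in H$, $\|z'-z\|\le r$. Then $z'\in C_0$, and by (4)
$$(g_j,z'-p_j)=(g_j,z'-z)+(g_j,z-u_j)+(g_j,u_j-p_j)\le r\|g_j\|+0-r\|g_j\|=0.$$
Thus $C_J$ contains a ball of radius $r$, contrary to the stopping rule.

By the theorems of Helly and Farkas, there are numbers $\xi_j\ge0$ and $\mu_i\ge0$, at most $k+1$ of them nonzero, such that
$$\sum_j\xi_j(g_j,\,z-u_j)+\sum_{i\in I}\mu_i\,(3\tau-\sigma_i(z))=1\quad\text{for all } z\in H. \tag{7}$$
By (1), $(g_j,u_H-u_j)\le0$ for every $j$. Substituting $z=u_H$ in (7), we see that the $\mu_i$ are not all zero. Choose the index $i$ with the largest $\mu_i$.

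For $z\in Z$ we have
$$\sum_{i'\in I}\mu_{i'}\sigma_{i'}(z)\ge\mu_iK\tau\ge3\tau\sum_{i'\in I}\mu_{i'}.$$
Hence the first sum in (7) is at least $1$ on $Z$. If $Z\ne\emptyset$, it follows that $\xi=\sum_j\xi_j>0$. Put $w=\xi^{-1}\sum_j\xi_ju_j\in P(\tau)$. For $z\in Z$, inequality (1) gives
$$(F(z),z-w)=\xi^{-1}\sum_j\xi_j(F(z),z-u_j)\ge\xi^{-1}\sum_j\xi_j(g_j,z-u_j)\ge\xi^{-1}>0.\qquad\square$$

We now describe the method for finding an $\varepsilon$-saddle point. Assume first that $\Omega(\varepsilon)\ne\emptyset$. Put
$$\varepsilon_k=\varepsilon K^{-k},\qquad H_0=E_n\times E_m.$$
When $H_k$ has been constructed, apply Lemma 2 to it with $\tau=\varepsilon_{k+1}$. In case (a), stop and take the point obtained. In case (b), denote the index obtained by $i_k$ and set
$$H_{k+1}=\{z\in H_k\mid \sigma_{i_k}(z)=\varepsilon_k\}.$$

A constraint that has been fixed is never released, and the signs of the multipliers are never tested. They come out right because each new constraint is fixed much closer to the boundary than the preceding one. An arbitrary $\Omega$ is reduced to this case by a change of variables, given at the end of the proof.

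**Theorem 1.** *Let $0<\varepsilon\le D$. For every admissible $f$, the method finds an $\varepsilon$-saddle point on $\Omega_1\times\Omega_2$ after*
$$O\big(s^3(s\ln 2s+\ln(D/\varepsilon))\big)$$
*exactly solved elementary problems.*

**Proof.** Let $\Omega(\varepsilon)\ne\emptyset$. We show by induction that $H_k$ is a flat of dimension $s-k$ containing a point $v_k\in\Omega(\varepsilon_k)$. This is true for $k=0$.

Suppose that it is true for $k$ and that case (b) occurs. No slack vanishes at $v_k$, so $I=\overline{1,N}$. The set
$$Z_k=\{z\in H_k\cap\Omega\mid\sigma_{i_k}(z)\ge\varepsilon_k\}$$
contains $v_k$. Hence there is a point $w_k\in H_k\cap\Omega(\varepsilon_{k+1})$ for which (5) holds on $Z_k$. Since (5) is strict, $w_k\notin Z_k$. Thus
$$\sigma_{i_k}(w_k)<\varepsilon_k\le\sigma_{i_k}(v_k). \tag{8}$$
So $\sigma_{i_k}$ is not constant on $H_k$, and the segment joining $v_k$ to $w_k$ contains a point $v_{k+1}\in H_{k+1}\cap\Omega(\varepsilon_{k+1})$. The set $H_{k+1}$ is a flat because $\sigma_{i_k}$ depends on $x$ alone or on $y$ alone. The induction is complete.

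The method therefore stops at some step $l\le s$, with a point $z\in H_l\cap\Omega$ at which $F(z)$ is orthogonal to $H_l$. Hence
$$F(z)=\sum_{j<l}\lambda_j\nu_{i_j},\qquad \sigma_{i_j}(z)=\varepsilon_j\le\varepsilon .$$
To obtain (3), we prove that $\lambda_k>0$ successively for $k=l-1,\dots,0$. Since $z\in Z_k$, inequality (5) gives
$$0<(F(z),\,z-w_k)=\sum_{j<l}\lambda_j\big(\varepsilon_j-\sigma_{i_j}(w_k)\big).$$
The terms with $j<k$ vanish, because $w_k\in H_k$. The terms with $j>k$ are nonpositive, because $\lambda_j>0$ and $\sigma_{i_j}(w_k)\ge\varepsilon_{k+1}\ge\varepsilon_j$. So the term with $j=k$ is positive, and $\lambda_k>0$ by (8).

Lemma 2 has been applied at most $s+1$ times, always with $\tau\ge\varepsilon K^{-s-1}$. This gives the stated bound.

Now let $\Omega$ be arbitrary, and restrict $f$ to the affine hull $H^\circ$ of $\Omega$. By John's theorem $(^{17})$, a convex body of dimension $d$ has affine coordinates in which it contains the unit ball and lies in the concentric ball of radius $d$. Choose such coordinates for $\Omega_1$ and $\Omega_2$ separately. In them $\Omega$ contains a unit ball and has diameter at most $2s$. The function remains admissible, and its elementary problems are elementary problems for the original function.

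Discard the slacks that are constant on $H^\circ$. Write each of the others as $\sigma_i=\theta_i\tilde\sigma_i$, where $\theta_i>0$ and $\tilde\sigma_i$ has a unit gradient in the new coordinates. The function $\sigma_i$ varies by $2\theta_i$ on the unit ball and by at most $D$ on $\Omega$, so $\theta_i\le D$.

Apply the case already proved, with tolerance $\varepsilon/D\le1$. In the original variables we obtain $z\in\Omega$ for which (3) holds up to a vector orthogonal to $H^\circ$. Such a vector is the gradient of a linear function constant on $\Omega$. By the Kuhn–Tucker condition at a relative interior point of $\Omega$, it is a nonnegative combination of those $\nu_i$ for which $\sigma_i\equiv0$ on $\Omega$. Hence (3) holds. $\square$

We turn to the saddle point $z^*$ of $f$ on $\Omega$ itself. Let $\eta$ be the least of $D$ and the positive numbers among $\sigma_1(z^*),\dots,\sigma_N(z^*)$.

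A *trial* with parameter $\tau$ starts from $H=E_n\times E_m$ and applies Lemma 2 repeatedly with this $\tau$. In case (b), replace $H$ by $\{z\in H\mid\sigma_i(z)=0\}$; if this set misses $\Omega$, the trial fails. In case (a), test whether the point obtained satisfies (3) with $\varepsilon=0$; the trial succeeds if it does and fails otherwise. As in $(^{18})$, we square an estimate of the unknown parameter after each failure. Namely, we make trials with
$$\tau_q=K^{-1}D\,2^{-s2^q},\qquad q=0,1,2,\dots,$$
until one succeeds.

**Theorem 2.** *For every admissible $f$, this procedure finds the saddle point $z^*$ after*
$$O\big(s^3(s+\ln(D/\eta))\big)$$
*exactly solved elementary problems. The number $\eta$ need not be known. Neither strict complementarity nor linear independence of the active constraints is required.*

**Proof.** Each replacement lowers the dimension of $H$ or ends the trial, since $i\in I$. Thus a trial uses Lemma 2 at most $s+1$ times, and trial $q$ costs $O(s^42^q)$ elementary problems. A successful trial gives $z^*$. It remains to show that a trial succeeds whenever $K\tau\le\eta$.

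In such a trial $z^*\in H$ throughout. Indeed, suppose that $z^*\in H$ and that case (b) gives an index with $\sigma_i(z^*)>0$. Then $\sigma_i(z^*)\ge K\tau$, so $z^*\in Z$. By (5), $(F(z^*),z^*-w)>0$ for some $w\in\Omega$, which contradicts (2).

The trial therefore ends in case (a). The point obtained and $z^*$ are both saddle points on $H\cap\Omega$, so they coincide. Summing the costs up to the first $q$ with $s2^q\ge\log_2(D/\eta)$ gives the bound. $\square$

A random shift of the facets is enough to control $\eta$. We use the standard isolation argument; compare $(^{19})$.

**Corollary.** *Fix an admissible $f$ and the normals $A_i$, $B_j$. Let the free terms $a_i$, $b_j$ be independent random variables with densities at most $1/\rho$, where $0<\rho\le D$. Suppose that $\Omega$ is almost surely nonempty and of diameter at most $D$. Then the expected number of elementary problems used to find the saddle point on $\Omega$ is*
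$$O\big(s^3(s+\ln(ND/\rho))\big).$$

**Proof.** Let $z^{(i)}$ be the saddle point of the problem with the $i$-th constraint deleted. It does not depend on the $i$-th free term. If $\sigma_i(z^*)>0$, then $z^*=z^{(i)}$. Hence the event $0<\sigma_i(z^*)\le t$ has probability at most $t/\rho$, and $\mathbf P(\eta\le t)\le Nt/\rho$ for $t<D$. Integration gives $\mathbf E\ln(D/\eta)\le1+\ln(ND/\rho)$. $\square$

Finally, we show that the logarithm of $1/\varepsilon$ in Theorem 1 is necessary.

**Theorem 3.** *Let $n=2$ and $0<\varepsilon\le1/40$. There is a polygon $\Omega_1$ of diameter at most $6$ with the following property. For any $\Omega_2$, a deterministic method that finds an $\varepsilon$-saddle point for every admissible $f$ of class $C^\infty$ needs, in the worst case, more than $\log_{64}\frac1{40\varepsilon}$ elementary problems.*

**Proof.** We use functions of the form $f(x)-\|y\|^2$, so the variable $y$ can be ignored. Put $e_c=(c,-c^2)$. Let $\Omega_1$ be the convex hull of the points $e_c$, where $c$ runs through the nodes of a partition of $[-2,2]$ of mesh at most $\sqrt\varepsilon$. The tangent to the parabola at $e_c$ is the graph of
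$$\ell_c(t)=-t^2+(t-c)^2.$$
Let $\Pi_c=\{x\mid x_2\ge\ell_c(x_1)\}$, and let $U$ be the closed unit disc. For a set $Y$, write $Y\ominus tU=\{x\mid x+tU\subset Y\}$.

Suppose that a method always uses at most $T$ problems, where $64^T\le1/(40\varepsilon)$. We may assume that it uses exactly $T$. We first construct nested convex sets in response to its questions. We then construct a function whose level sets follow them.

*The sets.* After $k$ questions we have compact convex sets $X=X_k$ and $Y=Y_k$, and an interval $\Delta_k=[c_0-2l,\,c_0+2l]\subset[-1,1]$, where $l=l_k=8^{-k}/2$. They satisfy
$$X+l^2U\subset Y,\qquad e_c+l^2U\subset Y,\qquad X+l^2U\subset\Pi_c\qquad(c\in\Delta_k). \tag{9}$$
The sets $X_k$ increase, while $Y_k$ and $\Delta_k$ decrease. Moreover, the flat of the $k$-th question either meets $X_k$ or misses the interior of $Y_k$. We begin with $X_0=\{(0,2)\}$, $Y_0=3U$ and $\Delta_0=[-1,1]$.

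To make the next step, put $h=l^2/4$. The new interval has half-length $l/4$, and (9) is required with $l^2/64$ in place of $l^2$. In each case below, whatever is not mentioned among $X$, $Y$, $c_0$ is left unchanged. The tangents concerned have slope at most $2$ in modulus, so a vertical margin of $3l^2/16$ gives a distance greater than $l^2/64$.

If the flat is the whole plane, it already meets $X$. If it is a line $L$, we use the first of the following cases that applies.

1. The distance from $L$ to $X$ is at most $h$. Replace $X$ by $X+hU$.

2. Let $\Pi$ be the closed half-plane bounded by $L$ that contains $X+hU$, and suppose that $q=e_c+(0,h)\notin\Pi$ for some $c$ with $|c-c_0|\le l$. Replace $X$ by $\operatorname{conv}(X\cup\{q\})$, which meets $L$, and replace $c_0$ by $c$. The first inclusion in (9) is preserved because $e_c+l^2U\subset Y$. The third is preserved because $q_2-\ell_{c'}(q_1)=h-(c-c')^2\ge3l^2/16$ for $|c'-c|\le l/4$.

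3. All these points $q$ lie in $\Pi$. Replace $Y$ by $Y\cap\Pi$. The half-plane $\Pi$ contains their convex hull, which is given by
$$h-l^2+(x_1-c_0)^2\le x_2+x_1^2\le h.$$
If $|c-c_0|\le l/4$ and $\|x-e_c\|\le l^2/64$, then $|x_1-c_0|\le l/2$ and $|x_2+x_1^2|\le l^2/16$. So $x\in\Pi$, and (9) is preserved.

If the flat is a point $q$, we use the first of the following cases that applies.

4. $q+hU\not\subset Y$. Replace $Y$ by $Y\ominus hU$.

5. $q_2\le\ell_c(q_1)-h$ for some $c$ with $|c-c_0|\le l$. Intersect $Y$ with the half-plane $x_2\ge\ell_c(x_1)-h$, and replace $c_0$ by $c$. This half-plane contains $\Pi_c$. For $|c'-c|\le l/4$ it contains $e_{c'}$ with vertical margin $h-(c-c')^2\ge3l^2/16$. So (9) is preserved.

6. Otherwise, the monic quadratic polynomial $c\mapsto\ell_c(q_1)-q_2$ is less than $h$ at $c_0\pm l$. For $|c-c_0|\le l/4$ it is therefore at most $h-l^2+(c-c_0)^2\le-3l^2/16$. Replace $X$ by $\operatorname{conv}(X\cup\{q\})$. Since $q+hU\subset Y$, (9) is preserved.

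Let $\hat x$ be the output of the method, and put $\delta=l_T^2$. Then $\delta\ge10\varepsilon$. Choose $c\in\Delta_T$ with $(c-\hat x_1)^2\ge4\delta$, and set
$$Y_{T+1}=\{x\in Y_T\mid x_2\ge\ell_c(x_1)-\delta\},\qquad x^\circ=e_c-(0,\delta/2).$$
By (9), $Y_{T+1}$ contains both $X_T+\delta U$ and $x^\circ+(\delta/5)U$.

*The function.* Put $\gamma=\delta/(10(T+1))$ and $\Lambda=30/\gamma$. These numbers depend only on $T$. Define
$$S_k=X_k+k\gamma U\quad(0\le k\le T),\qquad S_{2T+2-k}=Y_k\ominus\gamma U\quad(0\le k\le T+1).$$
Then $S_0\subset\dots\subset S_{2T+2}\subset3U$, and $S_k+\gamma U\subset S_{k+1}$ for $k\le T$. Let $\omega$ be an even probability density of class $C^\infty$ supported in $(\gamma/4)U$, and let
$$\Phi(x)=\max_j\Lambda^{j+1}\operatorname{dist}(x,S_j),\qquad f(x)=\|x\|^2+(\Phi*\omega)(x).$$
The function $f$ is strongly convex and of class $C^\infty$.

Define $\Phi_k$ and $f_k$ in the same way, using only the indices $j\le k$ and $j\ge2T+2-k$. These functions are known once the $k$-th question has been asked, and we answer that question according to $f_k$. By Jensen's inequality, $f_k\ge\Phi_k$ and $f\ge\Phi$. We check that each answer is also correct for $f$.

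Suppose that the $k$-th flat misses the interior of $Y_k$. At any point within $\gamma/2$ of the flat, the distance $d$ to $S_{2T+2-k}$ is at least $\gamma/2$. The distance to any other $S_j$ is at most $d+6\le\Lambda d$. Hence $\Phi=\Phi_k$ at such points, and $f=f_k$ near the flat.

Suppose instead that the flat contains a point $p\in X_k$. Then $p+\gamma U\subset S_k$, so $f_k(p)\le9+6\Lambda^k\le15\Lambda^k$. The minimizer $u$ of $f_k$ on the flat therefore satisfies
$$\operatorname{dist}(u,S_k)\le15/\Lambda=\gamma/2.$$
All terms with $j>k$ vanish on $u+(\gamma/2)U$, so $f=f_k$ near $u$. By convexity, $u$ also minimizes $f$ on the flat.

*The contradiction.* We have shown that $\hat x$ is the output for $f$, so it satisfies (3). The upper sides of $\Omega_1$ have slope at most $4$ in modulus and lie at most $\varepsilon/4$ below the parabola. Since $\delta\ge10\varepsilon$, all slacks at $x^\circ$ are at least $\varepsilon$. Condition (3) now gives $(\nabla f(\hat x),\,x^\circ-\hat x)\ge0$, and so $f(\hat x)\le f(x^\circ)$.

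Since $x^\circ+\gamma U\subset S_{T+1}$, we have $f(x^\circ)\le15\Lambda^{T+1}$. Hence $\operatorname{dist}(\hat x,S_{T+1})\le\gamma/2$, and $\hat x\in Y_{T+1}$. But then
$$\hat x_2\ge-\hat x_1^2+(\hat x_1-c)^2-\delta>-\hat x_1^2,$$
so $\hat x\notin\Omega_1$. $\square$

**Remark.** The proofs of Theorems 1 and 2 use only the field $F$. They remain valid for the variational inequality (2) with any continuous strongly monotone field on $E_s$ and any nonempty bounded polyhedron, if all affine subspaces are allowed as flats. We do not claim that the powers of $s$ are best possible. We also do not know whether the saddle point itself can always be found by a number of elementary problems polynomial in $s$ and $N$ alone.
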